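# Horizon-Free Guarantees for Partially Observable Stochastic Games with Bounded Action Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for partially observable stochastic games (POSGs) grow exponentially with the number of time steps, so they deteriorate when a physical problem is simulated more finely. We replace the number of steps by the *influence* $\Lambda$: the sum, along a trajectory, of the $\chi^2$ divergences by which actions can shift the next state and observation. When bounded controls act through Gaussian noise, $\Lambda$ stays bounded as the step shrinks, whatever the sensors measure about the state.

We consider POSGs with a general state space, finite action and observation sets, and total absolute reward at most one. For fixed $\Lambda$ and action sets, we prove three bounds that do not involve the horizon, the states or the observations.

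1. A player who is told the others' policies after each episode can reach average regret $\epsilon$, relative to all history-dependent policies, in $\epsilon^{-O(\log(1/\epsilon)/\log\log(1/\epsilon))}$ episodes.
2. Every Nash equilibrium can be replaced by an $\epsilon$-equilibrium that uses $\epsilon^{-2-o(1)}$ pure policies per player.
3. A two-player zero-sum game can be solved to accuracy $\epsilon$ with a number of POMDP solves that depends only on $\epsilon$. If the players are independently actuated, $O(\epsilon^{-2})$ solves suffice.

These bounds count episodes, policies and solves, not running time. At least exponential dependence on $\Lambda$ is necessary in the first two.

## 1 Introduction

This paper concerns the cost of depth in game-theoretic planning under partial observability. Becker and Sunberg [5] brought particle methods for partially observable Markov decision processes (POMDPs) to POSGs. They obtained equilibrium guarantees with no direct dependence on the size of the state space. Their bounds remain exponential in the horizon $D$, and they name depth as a remaining obstacle.

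In a physical problem, however, $D$ is a modeling choice. Halving the time step of a pursuit game doubles $D$ and roughly squares such a bound. The vehicles, the sensors and the duration of the chase have not changed.

Some exponential dependence is unavoidable, because a player with $D$ visible binary moves can send $2^D$ different messages. A vehicle in turbulence cannot do this. Each short command barely changes the distribution of its motion, and issuing commands faster does not increase their total effect. We show that this total effect can replace the horizon in regret and equilibrium bounds. We assume no mixing, observability or information sharing. The players may receive any amount of private information, and their actions may interact nonlinearly.

The paper proceeds as follows. After the background in Section 2, Section 3 defines influence through the importance weights of uncontrolled particles. Section 4 describes two ways to find zero-sum equilibria with a POMDP solver. Section 5 proves the guarantees, of which the main one is the regret bound of Theorem 1. Section 6 gives lower bounds.

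## 2 Background

### 2.1 Partially observable stochastic games

A POSG has a finite set $\mathcal N$ of players and a standard Borel state space. Player $i$ has a finite action set $\mathcal A^i$ and a finite observation set $\mathcal O^i$. We write $\mathcal A=\prod_i\mathcal A^i$ and $A=|\mathcal A|$.

The initial state and joint observation $(s_0,o_0)$ have a given law. At step $t=1,\dots,D$, each player acts on its own past actions and observations. Given the joint action $a_t$, player $i$ earns $r^i_t(s_{t-1},a_t)$, and $(s_t,o_t)$ is drawn from a kernel $\mathcal T_t(\cdot\mid s_{t-1},a_t)$. Any discount is absorbed into the rewards. Throughout, rewards are normalized so that along every trajectory
$$\sum_{t}\max_{a}|r^i_t(s_{t-1},a)|\le 1. \tag{1}$$

Let $\Sigma^i$ be the finite set of pure policies of player $i$, and let $\Sigma^{-i}$ be the set of pure profiles of the others. A mixed strategy is a distribution on $\Sigma^i$. The expected total reward $U^i$ extends linearly to mixed strategies and their differences. Distance from equilibrium is measured by
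$$\mathrm{NashConv}(\pi)=\sum_i\Big[\max_{u\in\Sigma^i}U^i(u,\pi^{-i})-U^i(\pi)\Big].$$

We usually fix a player $i$ and write $U=U^i$, $r_t=r^i_t$, $u\in\Sigma^i$ and $v\in\Sigma^{-i}$. In two-player zero-sum games, $i=1$.

### 2.2 Regret

Suppose a known game is played for $n$ episodes. In episode $j$, player $i$ selects a mixed strategy $\pi_j$ and is then told the others' profile $v_j$. Its average regret is
$$\frac1n\max_{u}\sum_{j=1}^n\big[U(u,v_j)-U(\pi_j,v_j)\big].$$
Small regret for both players of a zero-sum game gives small NashConv. Counterfactual regret minimization (CFR) [21] and the solver of [5] rest on this principle.

### 2.3 Limitations of POMDP approaches

A best response to a fixed mixed strategy is the solution of a POMDP. Its hidden state consists of the world state, the opponent's pure policy and the opponent's history. It is therefore natural to solve a POSG by repeated POMDP solves. The best known scheme of this kind, the double oracle algorithm, can take exponentially many iterations on POSGs [19]. Other solvers plan over distributions of joint histories, whose dimension grows exponentially with $D$ (see, e.g., [7]).

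For controlled diffusions with partial or decentralized information, Pradhan and Yüksel [16] show that discrete-time models give near-optimal policies. That result concerns a common objective and does not bound the cost of reaching an equilibrium.

### 2.4 Limitations of extensive form approaches

The CFR bound in [5] is of order $(|\mathcal A^i|^3C)^{(D+1)/2}/\sqrt n$ for $C$ particles. The general rate for extensive form games is $\sqrt{\log|\Sigma^i|/n}$, which is essentially optimal when nothing is assumed about the payoffs [8]. Here $\log|\Sigma^i|$ is itself exponential in $D$. Liu, Wang and Jin [13] prove an exponential regret lower bound for Markov games with revealed policies when neither player's policy class is small.

The classical sparsification theorems [2, 12] have the same limitation. They take a union bound over pure policies and produce supports of size $O(\epsilon^{-2}\log\sum_i|\Sigma^i|)$.

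### 2.5 Summary of improvements

The table lists our bounds for games of influence at most $\Lambda$ that satisfy (1). Here $k=O(\Lambda+\log(1/\epsilon))$ and $N=\exp(O(k^2\log(Ak)))$.

| Quantity | Games | Bound |
|---|---|---|
| Episodes for average regret $\epsilon$ (Theorem 1) | general-sum | $4N/\epsilon$ |
| Error from sampling $n$ pure policies (Theorem 2) | general-sum | $2A\,n^{-1/2}e^{A\sqrt{2\Lambda\ln n}}$ |
| Best responses for NashConv $3\epsilon$ (Theorem 3) | two-player zero-sum | $O(2^NN/\epsilon^2)$ |
| POMDP solves for NashConv $\epsilon$ (Theorem 4) | two-player zero-sum, independently actuated | $O(Ae^{2\Lambda}/\epsilon^2)$ |

Several tools are borrowed. The change of measure in Section 3 is the static reduction of stochastic control [16, 18]. The passage from martingales to regret is the minimax method of [1]. The algorithms of Section 4 adapt those of [3] and [6]. The main new ingredient is Lemma 2, whose proof uses a linear analogue of the pinning idea of [14, 17].

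## 3 Passive particles and action influence

### 3.1 Influence

A *passive model* is a family of kernels $\mathcal T^0_t(\cdot\mid s)$ that do not depend on the actions. A passive particle is a trajectory $(s_t,o_t)_{t\le D}$ drawn from this model. We write $\mathbb E$ for expectation over a passive particle, $\mathcal F_t$ for its history through time $t$, and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The norms $\|\cdot\|_p$ refer to this law, and (1) is required to hold almost surely under it.

Let $1+x_t(a)$ be the density of $\mathcal T_t(\cdot\mid s_{t-1},a)$ with respect to $\mathcal T^0_t(\cdot\mid s_{t-1})$, evaluated at $(s_t,o_t)$. Then $\mathbb E_{t-1}x_t(a)=0$. The largest one-step $\chi^2$ divergence is
$$\lambda_t=\max_a\mathbb E_{t-1}\,x_t(a)^2 .$$

**Definition.** A POSG has *influence at most* $\Lambda$ if, for some passive model, these densities exist and $\sum_t\lambda_t\le\Lambda$ almost surely. We always take $\Lambda\ge1$.

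Every POSG has influence at most $AD$, as one sees by averaging the kernels over actions. Our results are useful when the influence is much smaller than $D$.

**Example.** Divide a duration $T$ into $D$ steps, and let
$$s_t=s_{t-1}+\tfrac TD f(s_{t-1})+\sigma(s_{t-1})\Big(\tfrac TD\, b(s_{t-1},a_t)+\sqrt{\tfrac TD}\,\zeta_t\Big),$$
where the $\zeta_t$ are independent standard Gaussian vectors and $|b|\le\beta$. Let the law of $o_t$ depend on $s_t$ in any way. Take $b=0$ as the passive model. The Gaussian formula for $\chi^2$ and data processing give $\lambda_t\le e^{\beta^2T/D}-1$. Hence $\sum_t\lambda_t\le2\beta^2T$ for every $D\ge\beta^2T$, in every dimension.

This example covers the tag game of [5], with its noiseless quadrant sensors, once Gaussian noise is added to the motion. It does not cover noiseless motion.

Pure policies $u,v$ can be run on the observations of a passive particle. Their actions $u_t,v_t$ are then $\mathcal F_{t-1}$-measurable. Define random matrices indexed by $\Sigma^i\times\Sigma^{-i}$:
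$$X_t(u,v)=x_t(u_t,v_t),\qquad Z_t(u,v)=\prod_{t'\le t}\big(1+X_{t'}(u,v)\big),\qquad G_0(u,v)=\sum_t r_t(s_{t-1},u_t,v_t).$$
The entries of $Z_D$ are the particle's importance weights. With $\circ$ for the entrywise product, the payoff matrix is
$$U=\mathbb E[Z_D\circ G_0]. \tag{2}$$

### 3.2 Factored payoff matrices

Let $I$ be the disjoint union of $\Sigma^i$ and $\Sigma^{-i}$, and let $f:I\to[0,\infty)$. We write $G\prec f$ if there are vectors $(\xi_z)_{z\in I}$ with
$$G(u,v)=\xi_u\cdot\xi_v,\qquad |\xi_z|^2\le f(z).$$
For constant $f$, this says that the $\gamma_2$ norm of $G$ is at most $f$ [11]. We use four elementary rules.

- **(F1)** The pairs $(G,f)$ with $G\prec f$ form a closed convex cone, by direct sums and compactness. The relation is therefore preserved by sums and conditional expectations. It is also preserved by negating $G$.
- **(F2)** If $G\prec f$ and $G'\prec f'$, then $G\circ G'\prec ff'$, by tensor products.
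- **(F3)** If $G(u,v)=y(u_t,v_t)$ for a table $y\in\mathbb R^{\mathcal A}$ of Euclidean norm $|y|$, then $G\prec|y|$. For $y\ne0$, take $\xi_u=|y|^{1/2}e_{u_t}$ and $\xi_v=|y|^{-1/2}y(\cdot,v_t)$.
- **(F4)** If $G\prec f$, then zeroing the rows and columns where $f>K$ leaves a matrix $G'\prec K$.

Put $w_t=(\sum_a x_t(a)^2)^{1/2}$. These rules and (1) give
$$G_0\prec\sqrt A,\qquad X_t\prec w_t,\qquad \sum_t\mathbb E_{t-1}w_t^2\le A\Lambda. \tag{3}$$

A bounded factorization of $U$ would give small regret at once. Multiplying the one-step factorizations, however, gives only $Z_D\prec\prod_t(1+w_t)$. In the example, $w_t$ is of order $D^{-1/2}$, so this product is exponential in $\sqrt D$. The task is to pay for $\sum_t w_t^2$ instead of $\sum_t w_t$.

## 4 Finding approximate Nash equilibria with POMDP solves for zero-sum games

### 4.1 Alternating best responses

The first method follows Assos et al. [3]. It uses only exact best responses and payoff evaluations.

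**Algorithm 1.** Start from any mixed strategy $\mu^1$ of player 1. For $r=1,\dots,M$, do the following.

1. Run multiplicative weights over $\mu^1,\dots,\mu^r$ for $O(\epsilon^{-2}\log 2r)$ rounds, with player 2 best responding in each round. Let $\nu^r$ be the uniform mixture of the responses. Let $\ell_r$ be the largest payoff obtained by an iterate against its best response.
2. Do the same with the roles exchanged, over $\nu^1,\dots,\nu^r$. Let $\mu^{r+1}$ be the uniform mixture of player 1's responses. Let $h_r$ be the smallest payoff conceded by an iterate.

Return the iterates that attain $\ell=\max_r\ell_r$ and $h=\min_r h_r$.

The output has NashConv equal to $h-\ell$. The regret bound for multiplicative weights [9] gives
$$U(\mu^s,\nu^r)\le \ell+\epsilon\quad(s\le r),\qquad U(\mu^s,\nu^r)\ge h-\epsilon\quad(s>r). \tag{4}$$

### 4.2 Independently actuated players

Call a two-player game *independently actuated*, with influence at most $\Lambda$ per player, if
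$$1+x_t(a^1,a^2)=\big(1+x^1_t(a^1)\big)\big(1+x^2_t(a^2)\big),$$
where each factor is the density of a kernel of influence at most $\Lambda$ relative to the same passive model. This holds when each player steers its own vehicle through independent noise, as in noisy tag.

Let $Z^1(u)$ and $Z^2(v)$ be the products over time of the two factors. Let $\xi_u,\xi_v$ be the vectors for $G_0$ obtained by concatenating those of (F3) over time. Set
$$\Phi(u)=Z^1(u)\,\xi_u,\qquad \Psi(v)=Z^2(v)\,\xi_v .$$
By (2), $U(u,v)=\langle\Phi(u),\Psi(v)\rangle$ in $L^2$ of the passive law. Since $\mathbb E(Z^i)^2\le e^\Lambda$ (see the proof of Lemma 1), these vectors have squared norm at most $\Gamma=\sqrt A\,e^{\Lambda}$.

Maximizing $\langle\Phi(u),p\rangle$ over $u$ is a POMDP for player 1. In it, the opponent's actuator is passive, and the reward $\xi_u\cdot p$ is a function of the trajectory and of player 1's actions. The same holds for player 2. We can therefore use the dual method of Cox, Juditsky and Nemirovski [6].

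**Algorithm 2.** Let $\Pi$ project onto the ball of radius $\sqrt\Gamma$. Set $\eta=1/(2\sqrt n)$ and $p_1=q_1=0$. For $j=1,\dots,n$, compute
$$u_j\in\arg\max_u\langle\Phi(u),p_j\rangle,\qquad v_j\in\arg\min_v\langle q_j,\Psi(v)\rangle,$$
$$p_{j+1}=\Pi\big(p_j-\eta(\Phi(u_j)-q_j)\big),\qquad q_{j+1}=\Pi\big(q_j+\eta(\Psi(v_j)-p_j)\big).$$
Return the uniform mixtures of the $u_j$ and of the $v_j$.

## 5 Convergence guarantees without dependence on the horizon

The regret bound takes three steps. Section 5.1 expands $U$ in powers of one linear operator. Section 5.2 shows that this operator nearly preserves factorizations near a given mixed strategy. Section 5.3 uses the fact that a martingale of mixed strategies is nearly constant on most short windows. The theorems follow in Sections 5.4–5.6. Until Section 5.6, the game is general-sum with influence at most $\Lambda$.

### 5.1 Expansion of the payoff matrix

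For a square-integrable random matrix $G$, define
$$\mathcal LG=\sum_t\mathbb E_{t-1}[G\circ X_t].$$

**Lemma 1.** *Entrywise, $\|\mathcal LG\|_2\le\sqrt\Lambda\,\|G\|_2$. Moreover $U=\sum_{l\ge0}\mathbb E\,\mathcal L^lG_0$, and for $l\ge1$ every entry of $\mathbb E\,\mathcal L^lG_0$ has absolute value at most $(e\Lambda/l)^{l/2}$.*

*Proof.* Fix an entry and put $\Delta_t=\mathbb E_tG-\mathbb E_{t-1}G$. Then $\mathbb E_{t-1}[GX_t]=\mathbb E_{t-1}[\Delta_tX_t]$. Cauchy–Schwarz gives
$$|\mathcal LG|^2\le\Lambda\sum_t\mathbb E_{t-1}\Delta_t^2, \tag{5}$$
and the first claim follows by taking expectations.

Let $J_l(t)=\sum_{t_1<\dots<t_l\le t}X_{t_1}\cdots X_{t_l}$, with $J_0=1$. Each $J_l$ is a martingale, and
$$\prod_t(1+zX_t)=\sum_lz^lJ_l(D).$$
For complex $z$ we have $\mathbb E_{t-1}|1+zX_t|^2\le e^{|z|^2\lambda_t}$. So the partial products of $|1+zX_t|^2e^{-|z|^2\lambda_t}$ form a supermartingale, and $\mathbb E|\prod_t(1+zX_t)|^2\le e^{|z|^2\Lambda}$. Averaging over the circle $|z|^2=l/\Lambda$ gives $\mathbb EJ_l(D)^2\le(e\Lambda/l)^l$.

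The martingale property of $J_{l-1}$ gives
$$\mathbb E[GJ_l(D)]=\sum_t\mathbb E\big[J_{l-1}(t-1)\,\mathbb E_{t-1}[GX_t]\big]=\mathbb E[J_{l-1}(D)\,\mathcal LG].$$
Hence $\mathbb E[G_0J_l(D)]=\mathbb E\,\mathcal L^lG_0$. The remaining claims follow from (2) and $|G_0|\le1$. ∎

### 5.2 Local factorization error

For an integer $H\ge1$, put $K=38H^2A\Lambda$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $G$ be a random matrix with $G\prec1$ almost surely. Then there is a Euclidean seminorm $|\cdot|_G$ on $\mathbb R^{\Sigma^i}$, at most one on probability vectors, such that the following holds. For every mixed strategy $\mu$, there is a random matrix $G'\prec K$ with*
$$\sum_um(u)\,\big\|(\mathcal LG-G')(u,v)\big\|_2\le C_0K\big(2^{-H}+|m-\mu|_G\big)^{1/18}$$
*for every mixed strategy $m$ and every $v\in\Sigma^{-i}$.*

The proof is in the appendix. It regresses the vectors that factor $G$ on the vectors of the policies in $\mu$, using ridge penalties $2^{-1},\dots,2^{-H}$. The explained part factors at a cost polynomial in $H$. At $m=\mu$, the unexplained part is exponentially small in $H$. This difference in rates allows the lemma to be iterated.

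### 5.3 Variation of strategy martingales

A *strategy martingale* is a martingale $\mu_0,\dots,\mu_n$ of mixed strategies of player $i$. It is defined on a finite probability space unrelated to the particles, whose expectation we denote by $\mathbf E$. Let
$$V_l(n)=\sup\ \frac1n\sum_{j=1}^n\mathbf E\max_v\big|(\mathbb E\,\mathcal L^lG)(\mu_j-\mu_{j-1},v)\big|,$$
where the supremum is over strategy martingales and random matrices $G\prec1$.

**Lemma 3.** *We have $V_0(n)\le n^{-1/2}$. For $l\ge1$ and $R=4^H$,*
$$V_l(Rn)\le K\,V_{l-1}(n)+4C_0K^l\,2^{-H/18}.$$

*Proof.* By (F1), $\mathbb EG\prec1$, say with vectors $\xi_z$. The vectors $\sum_u\mu_j(u)\xi_u$ form a martingale in the unit ball. Their expected squared increments sum to at most one, so their expected increments have total length at most $\sqrt n$. This proves the first claim.

For the second, divide $\{1,\dots,Rn\}$ into $R$ consecutive windows of length $n$. Condition on the martingale's history up to the start $rn$ of a window, and apply Lemma 2 with $\mu=\mu_{rn}$. Write
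$$\mathcal L^lG=\mathcal L^{l-1}G'+\mathcal L^{l-1}(\mathcal LG-G').$$
Since $G'/K\prec1$, the first term contributes at most $KV_{l-1}(n)$ on average over the window.

By Lemmas 1 and 2 and $\sqrt\Lambda\le K$, the second term contributes at index $j$ at most
$$C_0K^l\sum_{j'\in\{j-1,j\}}\big(2^{-H}+|\mu_{j'}-\mu_{rn}|_G\big)^{1/18}.$$
The seminorm is the same in every window. Orthogonality of martingale increments gives
$$\mathbf E|\mu_{j'}-\mu_{rn}|_G^2\le\mathbf E|\mu_{(r+1)n}-\mu_{rn}|_G^2,\qquad \sum_r\mathbf E|\mu_{(r+1)n}-\mu_{rn}|_G^2\le1 .$$
So $\mathbf E|\mu_{j'}-\mu_{rn}|_G$, averaged over $j$, is at most $R^{-1/2}=2^{-H}$. Jensen's inequality completes the proof. ∎

For $\epsilon\in(0,1)$, let $k$ be the least integer satisfying
$$k\ge4e\Lambda\qquad\text{and}\qquad(e\Lambda/k)^{k/2}\le\epsilon/8 .$$
Then $k=O(\Lambda+\log(1/\epsilon))$. For fixed $\Lambda$, $k=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ as $\epsilon\to0$.

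**Lemma 4.** *There is an integer $N=\exp(O(k^2\log(Ak)))$, depending only on $A$ and $k$, such that every strategy martingale satisfies*
$$\frac1N\sum_{j=1}^N\mathbf E\max_v|U(\mu_j-\mu_{j-1},v)|\le\frac\epsilon2 .$$

*Proof.* Take $H=\lceil C_1k\ln(Ak)\rceil$ and $N=R^{k+1}$, where $C_1$ is an absolute constant chosen below.

Expand $U$ by Lemma 1. The terms with $l>k$ sum entrywise to at most
$$\sum_{l>k}(e\Lambda/k)^{l/2}\le(e\Lambda/k)^{k/2}\le\epsilon/8.$$
They therefore contribute at most $\epsilon/4$.

For $l\le k$, iterating Lemma 3 gives $V_l(N)\le K^k(1+4C_0k)2^{-H/18}$. Since $G_0\prec\sqrt A$, these terms together contribute at most
$$\sqrt A\,(k+1)(1+4C_0k)K^k\cdot2^{-H/18}.$$
We have $K\le38H^2Ak$, so the factor multiplying $2^{-H/18}$ has logarithm $O(k\ln(Ak)+k\ln C_1)$. The definition of $k$ gives $\epsilon\ge k^{-k/2}$. The contribution is therefore at most $\epsilon/4$ when $C_1$ is large enough. ∎

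### 5.4 Regret in general-sum POSGs

**Theorem 1.** *Consider a POSG that satisfies (1) and has influence at most $\Lambda$, and let $N$ be as in Lemma 4. In the protocol of Section 2.2, each player has a deterministic rule whose average regret is at most $\epsilon$, against every sequence of opposing profiles, for all*
$$n\ge 4N/\epsilon=\exp\big(O(k^2\log(Ak))\big).$$
*For fixed $A$ and $\Lambda$, this threshold is $\epsilon^{-O(\log(1/\epsilon)/\log\log(1/\epsilon))}$.*

*Proof.* Consider an auxiliary finite zero-sum game. One side chooses a rule that maps past profiles to pure policies. The other chooses a sequence $v_1,\dots,v_N$. The payoff to the second side is the average regret.

Fix any distribution over sequences. Let $u^*$ be a best policy in hindsight, and let $\mu_j$ be its conditional law given $v_1,\dots,v_j$. Then $(\mu_j)$ is a strategy martingale, and $\mathbf E\,U(u^*,v_j)=\mathbf E\,U(\mu_j,v_j)$. By Lemma 4, playing $\mu_{j-1}$ in episode $j$ has expected average regret
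$$\frac1N\sum_j\mathbf E\,U(\mu_j-\mu_{j-1},v_j)\le\epsilon/2.$$

By the minimax theorem, one random rule achieves $\epsilon/2$ in expectation against every sequence. Let $\pi_j$ be the law of its $j$th output on input $v_1,\dots,v_{j-1}$. By linearity, this deterministic rule has the same guarantee.

Restart the rule every $N$ episodes. The total regret after $n$ episodes is at most $\epsilon n/2+2N\le\epsilon n$. ∎

**Corollary 1.** *Suppose all players use these rules for $n\ge4N/\epsilon$ episodes, drawing their pure policies independently in each episode. Under the empirical distribution of profiles, each player's best fixed deviation gains at most $\epsilon$ in expectation. In a two-player zero-sum game, the empirical mixed strategies have expected NashConv at most $2\epsilon$.*

*Proof.* The regret bound holds for every realized sequence. Given the past, the drawn policy $u_j$ is independent of $v_j$, so $U(u_j,v_j)$ and $U(\pi_j,v_j)$ have the same expectation. In the zero-sum case, the two players' gains sum to NashConv. ∎

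### 5.5 Policy sampling error

For independent samples, the rate is nearly the Monte Carlo rate. This holds even against an opponent who sees the sampled list before choosing a policy.

**Theorem 2.** *Consider a POSG that satisfies (1) and has influence at most $\Lambda$. Let $\hat\mu$ be the uniform mixture of $n$ independent draws from a mixed strategy $\mu$ of player $i$. For the utility $U$ of any player,*
$$\mathbf E\max_v|U(\hat\mu,v)-U(\mu,v)|\le e_n:=2A\,n^{-1/2}\exp\big(A\sqrt{2\Lambda\ln n}\big),$$
*where $\mathbf E$ is over the draws. Sampling every player's strategy in a Nash equilibrium gives expected NashConv at most $2|\mathcal N|^2e_n$. For fixed $\Lambda$ and action sets, $\epsilon^{-2-o(1)}$ policies per player therefore suffice for NashConv $\epsilon$.*

*Proof.* Let $u^1,\dots,u^n$ be the draws, and let $\chi$ be uniform on $\{\pm1\}^n$. By symmetrization, the left side is at most
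$$\frac2n\,\mathbf E\max_v\Big|\sum_j\chi_jU(u^j,v)\Big|.$$
Fix the draws, and let $v^\chi$ attain the maximum. Define the $n\times2^n$ matrix martingale
$$Y_t(j,\chi)=2^{-n/2}\chi_j\,Z_t(u^j,v^\chi).$$
The rows of $Y_0$ are orthonormal, so its Schatten norm is $\|Y_0\|_{S_q}=n^{1/q}$.

For $q\ge2$, the inequality of Ball, Carlen and Lieb [4] gives
$$\tfrac12\big(\|Y+W\|_{S_q}^2+\|Y-W\|_{S_q}^2\big)\le\|Y\|_{S_q}^2+(q-1)\|W\|_{S_q}^2 .$$
Thus $y\mapsto\|Y+yW\|_{S_q}^2-(q-1)y^2\|W\|_{S_q}^2$ is concave. Its derivative at zero is linear in $W$. For random $W$ of mean zero, it follows that
$$\mathbb E\|Y+W\|_{S_q}^2\le\|Y\|_{S_q}^2+(q-1)\mathbb E\|W\|_{S_q}^2.$$

The increment $Y_t-Y_{t-1}$ equals $\sum_ax_t(a)Q_aY_{t-1}Q'_a$. Here $Q_a$ and $Q'_a$ are the diagonal projections onto the rows and columns whose policies play their parts of $a$ at step $t$. The increment thus has norm at most $\sum_a|x_t(a)|\,\|Y_{t-1}\|_{S_q}$, and
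$$\mathbb E_{t-1}\|Y_t\|_{S_q}^2\le e^{(q-1)A^2\lambda_t}\|Y_{t-1}\|_{S_q}^2 .$$
The supermartingale argument of Lemma 1 gives $\mathbb E\|Y_D\|_{S_q}^2\le n^{2/q}e^{qA^2\Lambda}$.

Evaluate $G_0$ at the same pairs of policies. The same decomposition and (1) show that $Y_D\circ G_0$ has operator norm at most $A\|Y_D\|_{S_q}$. Applying its transpose to the all-ones vector and using (2), we get
$$\Big(2^{-n}\sum_\chi\Big|\sum_j\chi_jU(u^j,v^\chi)\Big|^2\Big)^{1/2}\le A\,n^{1/2+1/q}e^{qA^2\Lambda/2}.$$
Choosing $q=\sqrt{2\ln n/(A^2\Lambda)}$ proves the bound if this value is at least 2. Otherwise $e_n\ge2$, and the bound is trivial.

For the equilibrium claim, replace the strategies one player at a time. Each replacement raises each player's deviation incentive by at most twice the corresponding maximum error. ∎

### 5.6 Convergence in zero-sum POSGs

**Theorem 3.** *In a two-player zero-sum POSG that satisfies (1) and has influence at most $\Lambda$, Algorithm 1 with $M=2^N$ returns a profile with NashConv at most $3\epsilon$. It computes $O(2^NN/\epsilon^2)$ best responses.*

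*Proof.* Choose $s$ uniformly from $\{1,\dots,2^N\}$ and reveal it by bisection. Let $\mu_j$ be the average of the strategies $\mu^s$ over the interval that remains after $j$ steps. This is a strategy martingale.

At step $j$, let $r$ be the last index in the lower half of the current interval. By (4), the average payoffs of the two halves against $\nu^r$ differ by at least $h-\ell-2\epsilon$. Hence
$$\max_v|U(\mu_j-\mu_{j-1},v)|\ge(h-\ell-2\epsilon)/2 .$$
Lemma 4 now gives $h-\ell\le3\epsilon$. Each of the $2^N$ iterations uses $O(N/\epsilon^2)$ best responses. ∎

**Theorem 4.** *Consider an independently actuated zero-sum POSG that satisfies (1) and has influence at most $\Lambda$ per player. If each of the $2n$ POMDPs in Algorithm 2 is solved to additive error $\delta$, the output has NashConv at most $4\sqrt A\,e^\Lambda/\sqrt n+2\delta$.*

*Proof.* Both update directions have norm at most $2\sqrt\Gamma$. The regret bound for projected gradient descent [20] is then $\Gamma/(2\eta)+2\eta\Gamma n=2\Gamma\sqrt n$ for each sequence. So for all $p,q$ in the ball,
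$$\sum_j\big[\langle\Phi(u_j)-q_j,\,p_j-p\rangle+\langle\Psi(v_j)-p_j,\,q-q_j\rangle\big]\le4\Gamma\sqrt n .$$
Take $p=\Psi(v)$ and $q=\Phi(u)$. The $j$th summand becomes
$$\langle\Phi(u_j)-\Phi(u),p_j\rangle+\langle q_j,\Psi(v)-\Psi(v_j)\rangle+U(u,v_j)-U(u_j,v).$$
Each of the first two terms is at least $-\delta$. Divide by $n$ and maximize over $u$ and $v$. ∎

## 6 Lower bounds

Two familiar games show that a large influence has a real cost. The second is the standard example for play with limited randomness (see, e.g., [15]).

**Proposition 1.** *For every integer $\Lambda\ge1$, there are two-player zero-sum POSGs with binary actions, satisfying (1) and of influence at most $\Lambda$, with the following properties.*

1. *In the first, every rule suffers average regret at least $\sqrt{2^{\Lambda-1}/n}$ on some sequence, whenever $2^\Lambda$ divides $n$.*
2. *In the second, every $\epsilon$-optimal strategy of player 1 uses at least $2^{(1-\epsilon)\Lambda/2}$ pure policies.*

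*Proof.* Actions are $\pm1$. Showing one action to the other player costs $\chi^2=1$ relative to a uniform observation.

(1) Player 1 sees player 2's first $\Lambda$ actions. The only reward is $a^1a^2$ at the next step. Let player 2 use each string in $n/2^\Lambda$ episodes, with independent uniform final actions. Every rule earns zero in expectation. The best policy in hindsight plays the majority sign after each string. By Khintchine's inequality, its expected total is at least $2^\Lambda\sqrt{n/2^{\Lambda+1}}$.

(2) Play $\Lambda$ steps with reward $-a^1a^2/\Lambda$. Player 2 sees player 1's past actions, and player 1 sees nothing. The value is zero. Against a mixture of $n$ action strings, player 2 follows the majority of the strings still consistent with the past. Each mistake at least halves this set. So player 1 earns at most $-1+2\log_2(n)/\Lambda$. ∎

## 7 Conclusion

For fixed action sets and bounded total reward, the total influence of the actions can replace the horizon in bounds on regret, on the size of equilibrium mixtures, and on the number of POMDP solves in zero-sum games. For bounded controls acting through Gaussian noise, these guarantees hold uniformly as the time step shrinks and the sensors are refined.

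Several limitations remain. The rule in Theorem 1 comes from a minimax argument, and we have no efficient implementation of it. Its episode count is quasi-polynomial in $1/\epsilon$, while the lower bound is quadratic. We have not decided whether a polynomial bound holds in general. The count in Theorem 3 is exponentially larger, and the polynomial count of Theorem 4 needs independent actuation. Each POMDP solve may still be expensive at large depth, and the bounds degrade as the noise vanishes.

## Appendix

### Proof of Lemma 2

The letter $C$ denotes absolute constants. We use the following energy inequality [10]. If $y_t\ge0$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_{s-1}\sum_{t\ge s}y_t\le b$ for all $s$, then
$$\mathbb E\Big(\sum_ty_t\Big)^p\le p!\,b^p\qquad(p=1,2,\dots). \tag{6}$$
To see this, bound the power by $p!\sum_{t_1\le\dots\le t_p}y_{t_1}\cdots y_{t_p}$ and sum out the last index repeatedly.

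Since $G\prec1$, it is the off-diagonal block of a positive semidefinite matrix $P$, indexed by $I$, with diagonal at most one. Choose the completion of least Frobenius norm, which is a measurable function of $G$. Put
$$P_t=\mathbb E_tP,\qquad\Delta_t=P_t-P_{t-1}.$$
Each $P_t$ is positive semidefinite with entries in $[-1,1]$. When a matrix indexed by $I$ is used with $\circ$ or $\prec$, we mean its $\Sigma^i\times\Sigma^{-i}$ block. Thus
$$\mathcal LG=\sum_t\mathbb E_{t-1}[\Delta_t\circ X_t].$$

**Step 1: ridge regression.** Let $M:\mathbb R^{\Sigma^i}\to\mathbb R^I$ send $e_u$ to $\sqrt{\mu(u)}\,e_u$. For $h=0,\dots,H$, set
$$\theta_h=2^{-h},\qquad B^h_t=M^\top P_tM+\theta_h\,\mathrm{Id}.$$
For $h\ge1$ and $z\in I$, define regression coefficients and a residual matrix by
$$c^h_t(z)=(B^h_t)^{-1}M^\top P_te_z,\qquad F^h_t=P_t-P_tM(B^h_t)^{-1}M^\top P_t .$$
The matrix $F^h_t$ is a Schur complement, so $0\preceq F^h_t\preceq P_t$ in the semidefinite order. Completing the square shows that, for any $c,c'$,
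$$(e_z-Mc)^\top P_t(e_{z'}-Mc')+\theta_h\,c\cdot c'=F^h_t(z,z')+\big(c-c^h_t(z)\big)^\top B^h_t\big(c'-c^h_t(z')\big). \tag{7}$$

Put $c^0_t=0$. For all $h\ge0$, define
$$\rho^h_t(z)=e_z-Mc^h_{t-1}(z),\qquad g^h_t(z)=(B^h_t)^{-1/2}M^\top\Delta_t\,\rho^h_t(z).$$
The residual $\rho^h_t(z)$ is bounded and $\mathcal F_{t-1}$-measurable. For $h\ge1$, the normal equations at times $t-1$ and $t$ give
$$g^h_t(z)=(B^h_t)^{1/2}\big(c^h_t(z)-c^h_{t-1}(z)\big).$$
Apply (7) at times $t$ and $t-1$, with the coefficients of time $t-1$ in both, and subtract. For $h\ge1$, this gives
$$\rho^h_t(z)^\top\Delta_t\,\rho^h_t(z')=F^h_t(z,z')-F^h_{t-1}(z,z')+g^h_t(z)\cdot g^h_t(z'). \tag{8}$$
The left side has conditional mean zero. Taking $z=z'$ and telescoping, we get
$$\mathbb E_{s-1}\sum_{t\ge s}|g^h_t(z)|^2\le1. \tag{9}$$
Equation (7) also gives
$$\rho^h_t(z)^\top P_t\,\rho^h_t(z)+\theta_h|c^h_{t-1}(z)|^2\le1+|g^h_t(z)|^2. \tag{10}$$

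Both inequalities hold for $h=0$ as well. For (10), use $P_t(z,z)\le1$. For (9), use $|g^0_t(z)|^2\le\sum_u\mu(u)\Delta_t(u,z)^2$ and the orthogonality of martingale increments.

**Step 2: factoring the explained part.** Fix $t$ and omit it from $\rho$, $g$ and $B$. Let
$$\alpha_t(z)=\sum_{h=0}^H|g^h(z)|^2,\qquad d^h(z)=c^h_{t-1}(z)-c^{h-1}_{t-1}(z).$$
Since $\rho^{h-1}-\rho^h=Md^h$, telescoping over $h$ gives
$$\Delta_t(u,v)-\rho^H(u)^\top\Delta_t\rho^H(v)=\sum_{h=1}^H\Big[g^{h-1}(u)\cdot(B^{h-1})^{1/2}d^h(v)+(B^h)^{1/2}d^h(u)\cdot g^h(v)\Big]. \tag{11}$$
By (10) and $\theta_{h-1}=2\theta_h$,
$$|(B^h)^{1/2}d^h|^2\le|(B^{h-1})^{1/2}d^h|^2\le2(1+|g^{h-1}|^2)+4(1+|g^h|^2).$$
The right sides sum over $h$ to at most $6(H+\alpha_t)$.

From now on, write $F_t=F^H_t$ and $dF_t=F_t-F_{t-1}$. We claim that
$$(\Delta_t-dF_t)\circ X_t\prec8\alpha_t+6Hw_t^2. \tag{12}$$
This is trivial if $w_t=0$.

If $0<w_t\le1$, multiply the $g$ factors in (11) by $w_t^{-1/2}$ and the other factors by $w_t^{1/2}$. Together with (8), this gives
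$$\Delta_t-dF_t\prec\alpha_t/w_t+6w_t(H+\alpha_t)+\alpha_t .$$
Now (12) follows from (F2) and $X_t\prec w_t$.

If $w_t>1$, write $\Delta_t-dF_t=(P_t-F_t)-(P_{t-1}-F_{t-1})$. This is a difference of positive semidefinite matrices with diagonal at most one. Hence $(\Delta_t-dF_t)\circ X_t\prec2w_t\le 2w_t^2$, which proves the claim.

Decompose $\mathcal LG=S+E$, where
$$S=\sum_t\mathbb E_{t-1}[(\Delta_t-dF_t)\circ X_t],\qquad E=\sum_t\mathbb E_{t-1}[dF_t\circ X_t].$$
By (12), (F1) and (3),
$$S\prec f,\qquad f(z)=8Y(z)+6HA\Lambda,\qquad Y(z)=\sum_t\mathbb E_{t-1}\alpha_t(z).$$

**Step 3: truncation.** By (9), inequality (6) applies to $Y(z)$ with $b=2H$. Hence $\mathbb Ee^{Y(z)/(4H)}\le2$. Since $K\ge32H^2+6HA\Lambda$,
$$\Pr(f(z)>K)\le2e^{-H},\qquad\|f(z)\|_4\le CK.$$
Let $G'$ be $S$ with the rows and columns where $f>K$ set to zero. By (F4), $G'\prec K$.

We have $|S(u,v)|\le\sqrt{f(u)f(v)}$, so $\|S(u,v)\|_4\le CK$. Hölder's inequality gives
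$$\|(S-G')(u,v)\|_2\le CKe^{-H/4}. \tag{13}$$
By (5), and (6) with $b=1$, $\|\mathcal LG(u,v)\|_4\le2\sqrt\Lambda$. Consequently,
$$\|E(u,v)\|_4\le CK. \tag{14}$$

**Step 4: the residual matrix is small near $\mu$.** For $\nu\in\mathbb R^{\Sigma^i}$, define
$$|\nu|_t^2=\sum_{u,u'}\nu(u)\nu(u')P_t(u,u')^2,\qquad|\nu|_G^2=\frac1{2A\Lambda}\,\mathbb E\sum_tw_t^2\big(|\nu|_{t-1}^2+|\nu|_t^2\big).$$
Write $P_t(z,z')=p_z\cdot p_{z'}$. Then $|\nu|_t$ is the Frobenius norm of $\sum_u\nu(u)p_up_u^\top$. So $|\cdot|_G$ is a Euclidean seminorm, and it does not depend on $\mu$. By (3), it is at most one on probability vectors.

Fix $v$, and put $c=c^H_t(v)$ and $p=\sum_z(e_v-Mc)_z\,p_z$. Then $F_t(u,v)=p_u\cdot p$, and (7) gives $|p|^2+\theta_H|c|^2\le1$. By the normal equations,
$$\sum_u\mu(u)F_t(u,v)^2=|M^\top P_t(e_v-Mc)|^2=\theta_H^2|c|^2\le\theta_H .$$
Since $|p|\le1$, replacing $\mu$ by $m$ changes this sum by at most $|m-\mu|_t$. Put $\tau=2^{-H}+|m-\mu|_G$. By Cauchy–Schwarz and (3),
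$$\sum_um(u)\,\mathbb E\sum_tw_t^2\big(F_{t-1}(u,v)^2+F_t(u,v)^2\big)\le2A\Lambda\tau. \tag{15}$$

**Step 5: small residuals contribute little.** Fix $(u,v)$ and omit it from the notation. For $\delta>0$, let $\varphi(y)=y^2$ if $|y|\le\delta$, and $\varphi(y)=2\delta|y|-\delta^2$ otherwise. This function is convex, with $|\varphi'|\le2\delta$.

Let $\mathcal E_t$ be the event that $|F_{t-1}|\le\delta$ and $|F_t|\le\delta$. Convexity gives
$$(dF_t)^2\,\mathbf 1_{\mathcal E_t}\le\varphi(F_t)-\varphi(F_{t-1})-\varphi'(F_{t-1})\,dF_t .$$
By (8), $\mathbb E_{t-1}dF_t=-\mathbb E_{t-1}[g^H_t(u)\cdot g^H_t(v)]$. Sum over $t$ and use (9) and $0\le\varphi(F_t)\le2\delta$. This yields
$$\mathbb E\sum_t(dF_t)^2\,\mathbf 1_{\mathcal E_t}\le4\delta .$$
Since $|F_t|\le1$, the case $\delta=1$ gives $\mathbb E\sum_t(dF_t)^2\le4$.

Outside $\mathcal E_t$ we have $F_{t-1}^2+F_t^2\ge\delta^2$. Split according to $\mathcal E_t$ and apply Cauchy–Schwarz to each part:
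$$\|E\|_1\le\mathbb E\sum_t|dF_t|\,w_t\le2\sqrt{\delta A\Lambda}+\frac2\delta\Big(\mathbb E\sum_tw_t^2(F_{t-1}^2+F_t^2)\Big)^{1/2}.$$
Average over $u\sim m$, use (15), and take $\delta=\tau^{1/3}$. We obtain
$$\sum_um(u)\|E(u,v)\|_1\le5\sqrt{A\Lambda}\;\tau^{1/6}.$$

Finally, $\|E\|_2\le\|E\|_1^{1/3}\|E\|_4^{2/3}$. By (14) and Jensen's inequality,
$$\sum_um(u)\|E(u,v)\|_2\le CK\tau^{1/18}.$$
Since $\mathcal LG-G'=(S-G')+E$ and $e^{-H/4}\le\tau^{1/18}$, adding (13) proves the lemma. ∎
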